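\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumpt}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\A}{\mathbb{A}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\cv}{\mathcal{V}^{\ast}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{The Sample Size of Maximum Mean Discrepancy Tests against\\ Wasserstein Alternatives under Local Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

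\begin{document}
\maketitle

\begin{abstract}
The power of maximum mean discrepancy (MMD) tests in high dimension has mostly been studied against alternatives described by their moments. We ask how many observations are needed to detect every pair of $p$-dimensional laws at a fixed Wasserstein distance per coordinate. Both laws are assumed sub-Gaussian, with a dependency graph whose vertices are equally sized groups of coordinates in an unknown arrangement. Let $L$ be the number of coordinates in the largest component left after a small fixed fraction of the graph is removed optimally, and let $\ell=\log(ep/L)$. We prove that $e^{O(L\ell)}$ observations suffice for the studentized energy and Laplacian tests. For graphs of bounded degree we prove two converses. At a smaller fixed separation and with equal sample sizes, every kernel chosen in advance needs $e^{\Omega(L\ell)}$ observations, provided $L\ge16$. At a separation smaller by a power of $\ell$, every test of any kind needs $e^{\Omega(L/\ell)-\ell}$ observations. Thus, for bounded degree, some kernel succeeds with polynomial sample sizes if and only if $L=O(1)$ for every removed fraction, and some test succeeds with subexponential sample sizes if and only if $L=o(p)$ for every removed fraction. In both cases the energy test succeeds. For $\alpha$-dependent coordinates and small fixed separation, the optimal exponent among kernels has order $\alpha\log(ep/\alpha)$, whereas on a cubic expander all tests need exponentially many observations.
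\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent samples from laws $P$ and $Q$ on $\R^p$, and consider testing $H_0:P=Q$. The energy distance \citep{SR04} and the maximum mean discrepancy \citep{G12} are popular for this purpose because they are omnibus: for fixed $p$, they eventually detect any difference between the laws.

It is less clear what remains of this property when $p$ is large. \citet{R15} found that the power can decay with the dimension. \citet{ZS21} and \citet{CZ21} showed that with small samples these tests respond mainly to means and total variances, and both papers suggested that a complete comparison of two high-dimensional laws may be intrinsically difficult. \citet{GS23} introduced a studentized MMD statistic and proved its asymptotic normality under the null. For coordinates that are $\alpha(p)$-dependent in some unknown order, they established consistency in four scenarios involving moments up to order four. In a factor-type model, \citet{YZ23} obtained non-null limits and showed, under further conditions, that the power is trivial when $2(r-1)$ moments agree and $n+m=o(p^{2r-5/2})$. These results take a moment discrepancy as their starting point. They do not tell us whether the test detects all pairs of weakly dependent laws that are far apart, whether another kernel would do better, or which forms of weak dependence make testing feasible.

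In this article we address these questions, measuring the difference between $P$ and $Q$ by the Wasserstein distance per coordinate. The answers depend on the \emph{fragmentation number} $L$ of the dependency graph, which is the size of the pieces into which the graph can be broken by discarding a small fraction of it. Our first result is that, under a sub-Gaussian condition, the energy and Laplacian tests detect all separated pairs once $\log\min(n,m)$ is a large multiple of $L\log(ep/L)$. They use no knowledge of the graph. Our second result is that, for every graph of bounded degree with $L\ge16$, no deterministic kernel improves the order of this exponent. It is proved for $n=m$ and a smaller fixed separation, without any regularity condition on the kernel. Our third result is a lower bound for arbitrary tests on graphs of bounded degree, which loses powers of $\log(ep/L)$ in the exponent and in the separation. Together they show that, within this model, \emph{whenever any test avoids an exponential sample size, the ordinary energy test does so too}. They also show that the degree of the graph does not decide the matter. A ladder and a cubic expander both have degree three, but the sample size is polynomial on the first and exponential on the second.

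Without structure, nonparametric testing suffers from the curse of dimensionality \citep{APS18}, and general bounds on Wasserstein distances in terms of MMD deteriorate with the dimension \citep{VG23}. Structure has mainly been imposed through conditional independence; see \citet{DDK19} and \citet{CDKS20} for testing and \citet{BE25} for estimation. Dependency graphs express unconditional independence and do not define a family with few parameters. We know of no earlier characterization of the sample size for them. Fragmentation is a familiar notion in graph theory \citep{EF01,E07}, where it is used to test properties of the graph itself \citep{NS13}.

Several tools are borrowed. The upper bound uses the three circles theorem, as related arguments in population recovery do \citep{PSW17}. The lower bounds use codes on graphs in the manner of \citet{T81}. It is known that fragmentation limits such codes \citep{BPT10,B23}. In the other direction, \citet{B23} constructs, on an $h$-expander with $M$ vertices, binary codes whose dimension and distance have order at least $h^2M/\log M$. We need a construction without the factor $\log M$ that works when only small sets expand, and we obtain one by allowing $O(\log(1/h))$ bits per vertex. Hiding a code by a random relabeling follows the logic of statistical query bounds for parities \citep{B94}.

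Section~\ref{sec:setup} defines the statistic and the model. Section~\ref{sec:power} states the results and gives examples, and Section~\ref{sec:disc} discusses their limits. The appendices contain the proofs of the main results, followed by the lemmas they use.

We write $|x|$ for the Euclidean norm, $|x|_1$ for the $\ell_1$ norm and $|S|$ for the size of a set or the number of vertices of a graph. For a set $S$ of coordinates, $x_S$ is a subvector and $P_S$ a marginal law. The positive constants $c,C$ may change between lines. They are absolute, except that they may depend on the bandwidth constant $K$ below when the standard kernels are concerned. Other dependence is displayed, as in $C(\Delta)$.

\section{The Test Statistic and the Dependence Structure}\label{sec:setup}

\subsection{Studentized Statistic}

A \emph{kernel} is any symmetric measurable function $k:\R^p\times\R^p\to\R$. We treat it as a dissimilarity and, whenever the expectations exist, put
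\[
\ce^k(P,Q)=2\E k(X_1,Y_1)-\E k(X_1,X_2)-\E k(Y_1,Y_2).
\]
For $n,m\ge2$, its unbiased estimator is
\[
\ce^k_{n,m}=\frac{2}{nm}\sum_{i,j}k(X_i,Y_j)-\binom n2^{-1}\sum_{i<j}k(X_i,X_j)-\binom m2^{-1}\sum_{i<j}k(Y_i,Y_j).
\]
Let $Z_1,\dots,Z_N$ be the pooled sample, with $N=n+m$ and the $X$'s listed first. Let $(A_{ij})_{i\ne j}$ be the residuals from the least squares fit of an array $(u_i+u_j)_{i\ne j}$ to $(k(Z_i,Z_j))_{i\ne j}$. This is the $\mathcal U$-centering of \citet{SR14}. With $\|A\|^2=\sum_{i\ne j}A_{ij}^2$, the statistic of \citet{GS23} can be written as
\[
T^k=\frac{\ce^k_{n,m}}{\sqrt{c_{n,m}\cv}},\qquad \cv=\frac{\|A\|^2}{N(N-3)},\qquad c_{n,m}=\frac2{n(n-1)}+\frac4{nm}+\frac2{m(m-1)},
\]
where $0/0=0$. Fix $K\ge1$. For $p\ge4K$ and $p/K\le\gamma^2\le Kp$, the three \emph{standard kernels} are the energy, Laplacian and Gaussian kernels
\[
|x-y|/\sqrt p,\qquad 1-e^{-|x-y|/\gamma},\qquad 1-e^{-|x-y|^2/(2\gamma^2)}.
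\]

The normal approximation need not hold under all the dependence structures we allow. The following special case of the permutation moment formulas of \citet{M67} supplies a critical value that is always valid.

\begin{proposition}\label{prop:null}
If $P=Q$, then $\E T^k=0$ and $\E (T^k)^2\le1$ for every kernel. Hence $\bp(T^k>t)\le1/(1+t^2)$ for $t>0$.
\end{proposition}

\subsection{Separation and Fragmentation}

We measure separation by
\[
W(P,Q)=\inf\ p^{-1}\,\E|X-Y|_1,
\]
where the infimum is over couplings of $X\sim P$ and $Y\sim Q$. The condition $W(P,Q)\ge\eps$ makes no reference to the moments or marginals in which the laws differ.

\begin{assumpt}\label{as:tail}
For every set $S$ of coordinates, $\E\exp(|X_S|^2)\le e^{|S|}$.
\end{assumpt}

This holds for every law on $[-1,1]^p$. After multiplying the data by a constant, it also holds for Gaussian laws with bounded coordinate means and bounded covariance spectrum. It implies that each coordinate has second moment at most one.

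\begin{definition}
Let $G$ be a graph with $M$ vertices and let $p=\alpha M$. A \emph{labeling} partitions the coordinates into cells of size $\alpha$, one for each vertex. A law is \emph{$G$-dependent} for a labeling if the coordinates belonging to any two disjoint vertex sets with no edge between them are independent. The class $\cd(G,\alpha)$ consists of the laws that satisfy Assumption~\ref{as:tail} and are $G$-dependent for some labeling.
\end{definition}

The two laws being compared may have different labelings. The case $\alpha=1$ gives the usual dependency graphs. Larger cells let the range of dependence grow while the degree of $G$ stays bounded.

\begin{definition}
For $0<\eps<1$, let $\sigma(\eps)$ be the least integer such that deleting at most $\eps M$ vertices of $G$ leaves components with at most $\sigma(\eps)$ vertices each. The \emph{fragmentation number} is $L(\eps)=\alpha\sigma(\eps)$.
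\end{definition}

Thus $\alpha\le L(\eps)\le p$. A sequence of graphs is called hyperfinite if $\sigma(\eps)$ stays bounded for each $\eps$. The upper bound needs only an approximate form of independence, related to the almost block independence of \citet{S79}.

\begin{definition}
The \emph{block size} $b_P(\eps)$ is the least $L$ for which there is a partition of the coordinates into blocks $B$ of size at most $L$ with $W(P,\bigotimes_BP_B)\le\eps$.
\end{definition}

For $P\in\cd(G,\alpha)$, take as blocks the components in the definition of $L(\eps)$ and the individual deleted coordinates. Then $P$ and $\bigotimes_BP_B$ can be coupled to agree on all retained coordinates, and each deleted coordinate costs at most $2$ in expectation. Therefore
\begin{equation}\label{eq:block}
b_P(2\eps)\le L(\eps).
\end{equation}

\section{Power Analysis}\label{sec:power}

\subsection{Power against All Separated Pairs}

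\begin{theorem}\label{thm:upper}
Let $0<\eps\le1$ and $1\le L\le p$. Suppose that $P,Q$ satisfy Assumption~\ref{as:tail}, that $W(P,Q)\ge\eps$, and that $b_P(\eps/10),b_Q(\eps/10)\le L$. Put $\Lambda=L\log(ep/L)$ for the energy and Laplacian kernels, and $\Lambda=L\log(ep)$ for the Gaussian kernel. Then
\begin{equation}\label{eq:pop}
\ce^k(P,Q)\ge\exp(-C\eps^{-3}\Lambda),
\end{equation}
and for all $n,m\ge2$ and $t\ge1$,
\begin{equation}\label{eq:power}
\bp(T^k\le t)\le\frac{t\exp(C\eps^{-3}\Lambda)}{\min(n,m)}.
\end{equation}
In \eqref{eq:power} the bandwidth may be chosen from the data within the stated range. In particular, the conclusions hold for all $P,Q\in\cd(G,\alpha)$ with $W(P,Q)\ge\eps$, with $L=L(\eps/20)$.
\end{theorem}

No bound on the degree of $G$ is needed here. The proof finds a frequency with at most $L$ nonzero entries at which the two characteristic functions differ. Such a frequency is far from those that a standard kernel typically examines, and analytic continuation carries the difference from one region to the other.

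\subsection{A Lower Bound for Every Kernel}

In the next theorem the kernel may depend on $G,\alpha,\eps$ and $n$, but not on the data or on the unknown labeling. It need not be radial, continuous or of negative type.

\begin{theorem}\label{thm:kernel}
Let $G$ have maximum degree at most $\Delta$, where $\Delta\ge1$. Let $0<\eps<1$, suppose that $L=L(\eps)\ge16$, and put $\Lambda=L\log(ep/L)$. There are a law $P$ with iid coordinates and a finite family $(Q_g)$, all in $\cd(G,\alpha)$ and supported on $[-1,1]^p$, such that
\[
W(P,Q_g)\ge(\eps/2)^{C(\Delta)}\quad\text{for all }g
\]
and the following hold. Here $\bar\bp$ is the law of the two samples when $g$ is chosen uniformly.
\begin{enumerate}[label=(\roman*)]
\item For every kernel, $|\E_g\ce^k(P,Q_g)|\le3e^{-\Lambda/6}\sup_{x,y\in[-1,1]^p}|k(x,y)|$.
\item For every kernel, all $2\le n=m\le e^{\Lambda/100}$ and all $t\ge1$,
\[
\bar\bp(|T^k|>t)\le C\big(t^{-1/2}+e^{-\Lambda/10}\big).
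\]
\item Let $d(x,y)=k(x,y)-\E k(x,X_1)-\E k(X_1,y)+\E k(X_1,X_2)$ and $d_{ij}=d(X_i,X_j)$. Along any sequence with $n=m\to\infty$, $n\le e^{\Lambda/100}$ and
\begin{equation}\label{eq:hall}
\frac{\E[d_{12}d_{23}d_{34}d_{41}]+n^{-1}\E d_{12}^4}{(\E d_{12}^2)^2}\to0,
\end{equation}
the statistic $T^k$ converges in distribution to $\mathcal N(0,1)$ under $\bar\bp$.
\end{enumerate}
\end{theorem}

Part (ii) shows that no kernel makes the statistic diverge uniformly over these alternatives. Condition \eqref{eq:hall} is the usual condition for normality under the null $P$. The coordinates of our $P$ are uniform on an equally spaced grid with endpoints $\pm1$, so the moment bounds of \citet{GS23} for iid bounded coordinates verify it for the standard kernels. Whenever it holds, part (iii) says that the test with the normal critical value has average power tending to its level.

\begin{remark}
The larger exponent for the Gaussian kernel in \eqref{eq:pop} is necessary. The laws $P$ and $Q_g$ agree on every set of at most $L/2$ coordinates (Lemma~\ref{lem:hide}). On $[-1,1]^p$, write $e^{-|x-y|^2/(2\gamma^2)}=\prod_j(1-\kappa(x_j,y_j))$, where $0\le\kappa\le2K/p$. Terms with at most $L/2$ factors $\kappa$ integrate to zero against $(P-Q_g)^{\otimes2}$, so $\ce^k(P,Q_g)\le4\sum_{w>L/2}(2K)^w/w!$. Combined with (i), this gives $\min_g\ce^k(P,Q_g)\le Ce^{-cL\log(ep)}$.
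\end{remark}

\begin{remark}\label{rem:scan}
For bounded $L$, the polynomial cost is specific to kernel statistics. With $J=C\eps^{-3}L$, Lemma~\ref{lem:freq} gives an $L$-sparse frequency of norm at most $\sqrt J$ at which the characteristic functions differ by at least $e^{-J}$. Their difference is $2\sqrt L$-Lipschitz on each $L$-dimensional coordinate subspace, so it suffices to inspect a net of $p^Le^{CJL}$ frequencies. By Hoeffding's inequality, the usual scan over this net is consistent with $e^{CJ}\log p$ observations. Theorem~\ref{thm:kernel} thus gives one precise form to the difficulty of kernel metrics anticipated by \citet{CZ21}.
\end{remark}

\subsection{A Lower Bound for Every Test}

The next bound holds even if the graph, the labeling and $P$ are known.

\begin{theorem}\label{thm:all}
Let $G$ have maximum degree at most $\Delta$, where $\Delta\ge1$, and fix a labeling. Let $0<\eps<1$, $L=L(\eps)$ and $\ell=\log(ep/L)$. There are a law $P$ with iid coordinates and a finite family $(Q_g)$, all supported on $[-1,1]^p$ and $G$-dependent for this labeling, such that $W(P,Q_g)\ge(\eps/(4\ell))^{C(\Delta)}$ for all $g$, and every test $\psi$ with values in $[0,1]$ satisfies, for all $n,m$,
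\[
\min_g\E_{P,Q_g}\psi-\E_{P,P}\psi\le m^2\,\frac pL\,2^{-\eps L/(16\ell)}.
\]
\end{theorem}

\subsection{Necessary and Sufficient Conditions}

Consider a sequence of classes $\cd(G,\alpha)$ with $p\to\infty$. Say that a sequence of kernels \emph{succeeds} with sample sizes $n=m=n(p,\eps)$ if, for each fixed $\eps\in(0,1]$ and $t>0$,
\[
\bp(T^k>t)\to1\quad\text{uniformly over }P,Q\in\cd(G,\alpha)\text{ with }W(P,Q)\ge\eps.
\]
This is the uniform version of the consistency studied by \citet{GS23}. A general test \emph{succeeds} if, for each such $\eps$, both of its error probabilities tend to zero uniformly over the class. Kernels and tests may depend on $\eps$. The sample sizes are \emph{polynomial} if $\log n=O(\log p)$ for each $\eps$, and \emph{subexponential} if $\log n=o(p)$ for each $\eps$.

\begin{corollary}\label{cor:class}
Suppose that the graphs have uniformly bounded degree.
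\begin{enumerate}[label=(\alph*)]
\item Some kernel succeeds with polynomial sample sizes if and only if $L(\eps)=O(1)$ for every $\eps\in(0,1)$. In that case all three standard kernels do.
\item Some test succeeds with subexponential sample sizes if and only if $L(\eps)=o(p)$ for every $\eps\in(0,1)$. In that case the energy and Laplacian tests do.
\end{enumerate}
\end{corollary}

\subsection{Illustrative Examples}

\begin{example}[$\alpha$-dependent coordinates]
Let $G$ be a path and let $\alpha=\alpha(p)$ divide $p$. Subject to Assumption~\ref{as:tail}, the class $\cd(G,\alpha)$ contains all laws that are $\alpha$-dependent in some order, and each of its members is $2\alpha$-dependent in some order. This is the dependence model of \citet{GS23}. Deleting $j$ vertices of a path leaves at most $j+1$ components, and the deleted vertices can be spaced evenly. Hence, for $\eps\le1/2$,
\[
\tfrac14\min(\alpha/\eps,p)\le L(\eps)\le\min(\alpha/\eps,p).
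\]
For every sufficiently small fixed separation, the required sample size therefore satisfies
\[
\log n\asymp\alpha\log(ep/\alpha),
\]
both for the energy test and for the best kernel, with constants depending on the separation. For fixed $\alpha$ it is polynomial in $p$, and its degree necessarily grows as the separation shrinks. The condition $\alpha=o(p)$, which \citet{GS23} use for normal approximation, is exactly the condition under which any test succeeds with subexponential sample sizes.
\end{example}

\begin{example}[Random fields and time series]
Boxes in a lattice of fixed dimension, with edges of bounded range, are hyperfinite. So are planar graphs \citep{LT80}. For bounded $\alpha$, polynomial sample sizes suffice on both. Theorem~\ref{thm:upper} also covers the first $p$ terms of any fixed process $x_j=F(\xi_j,\xi_{j-1},\dots)$ with iid innovations that satisfies Assumption~\ref{as:tail}. Such a process is approximated in $L^1$ by finitely dependent ones, so its block size is bounded in $p$. After rescaling, this includes stationary Gaussian autoregressions.
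\end{example}

\begin{example}[Expanders]
Let $\alpha=1$ and let $G$ be cubic, with at least $h|S|$ edges leaving each set $S$ of at most $p/2$ vertices, where $h>0$ is fixed. If deleting at most $\eps p$ vertices leaves only components of size at most $p/2$, then $h(1-\eps)\le3\eps$. Thus $L(\eps)>p/2$ for small $\eps$. By Theorem~\ref{thm:all}, every test needs $e^{\Omega(p)}$ observations at some fixed separation, although each coordinate is independent of the collection of all but three of the others.
\end{example}

\section{Discussion}\label{sec:disc}

For sub-Gaussian laws with a dependency graph of bounded degree, fragmentation decides when kernel tests work with polynomial sample sizes and when any test works with subexponential ones. The results concern orders of exponents in the worst case. The constants are large, and the upper and lower bounds use different separations, so they are not a practical sample size formula. The unfavorable laws live on a large finite alphabet.

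Two questions remain open. The first is the exact dependence of the exponent on the separation. The second is the optimal sample size among all tests between the two extremes, where Theorems~\ref{thm:upper} and~\ref{thm:all} differ by powers of $\log(ep/L)$. Remark~\ref{rem:scan} shows that some gap is real. Kernels learned from the data, which Theorem~\ref{thm:kernel} does not cover, may be able to exploit it.

\appendix

\section{Proofs of Main Results}

For a vertex set $S$, let $\partial S$ be the set of vertices outside $S$ that have a neighbor in $S$, in the graph under consideration. Vertex sets are identified with induced subgraphs.

\subsection{Proof of Proposition \ref{prop:null}}

Write $\ce^k_{n,m}=\sum_{i<j}\iota_{ij}k(Z_i,Z_j)$. The symmetric array $\iota$ has zero row sums, and $\sum_{i<j}\iota_{ij}^2=c_{n,m}$. Hence $\ce^k_{n,m}=\sum_{i<j}\iota_{ij}A_{ij}$.

Permute the pooled sample uniformly at random and put $v=\|A\|^2/(N(N-1))$. Since $A$ also has zero row sums, the conditional means of $A_{12}$, $A_{12}^2$, $A_{12}A_{13}$ and $A_{12}A_{34}$ are
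\[
0,\qquad v,\qquad-\frac v{N-2},\qquad\frac{2v}{(N-2)(N-3)}.
\]
The sums of $\iota_e\iota_{e'}$ over ordered pairs of edges that are equal, meet in one vertex, or are disjoint are $c_{n,m}$, $-2c_{n,m}$ and $c_{n,m}$. The conditional variance of $\ce^k_{n,m}$ is therefore $c_{n,m}v(N-1)/(N-3)=c_{n,m}\cv$. Cantelli's inequality gives the tail bound. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Let $\mathcal G_s\ge0$ be the value of $\ce^k(P,Q)$ for $k(x,y)=1-e^{-s|x-y|^2/2}$. Lemmas~\ref{lem:local}--\ref{lem:circles} give
\begin{equation}\label{eq:Gs}
\mathcal G_s\ge\exp\{-C(\eps^{-3}L+sp)\log(1/s)\},\qquad0<s\le1/4.
\end{equation}
Taking $s=\gamma^{-2}$ proves \eqref{eq:pop} for the Gaussian kernel. For the other two, use
\[
r=\int_0^\infty\frac{1-e^{-sr^2/2}}{\sqrt{2\pi}\,s^{3/2}}\,ds,\qquad
1-e^{-r/\gamma}=\int_0^\infty\frac{(1-e^{-sr^2/2})e^{-1/(2\gamma^2s)}}{\gamma\sqrt{2\pi}\,s^{3/2}}\,ds .
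\]
In each case $\ce^k(P,Q)$ is the integral of $\mathcal G_s$ against a positive measure that gives mass at least $cL^{-1/2}$ to $[L/(8p),L/(4p)]$. Applying \eqref{eq:Gs} on this interval proves \eqref{eq:pop}.

Let $\delta$ be the right side of \eqref{eq:pop} and let $n_0=\min(n,m)$. The standard kernels satisfy $\E k^2(Z_i,Z_j)\le4$. The usual variance bound for U-statistics and the projection property of $A$ yield
\[
\E(\ce^k_{n,m}-\ce^k(P,Q))^2\le C/n_0,\qquad\E\sqrt{c_{n,m}\cv}\le C/n_0.
\]
For the Gaussian and Laplacian kernels, both bounds hold with a supremum over the allowed $\gamma$ inside the expectation. For the first, integrate the derivative in $\log\gamma$ and apply the same variance bound to the kernel $\gamma\,\partial k/\partial\gamma$, which is bounded by one. For the second, use $|k|\le1$.

If $T^k\le t$, then $\ce^k_{n,m}\le\delta/2$ or $t\sqrt{c_{n,m}\cv}\ge\delta/2$. These events have total probability at most $C/(n_0\delta^2)+Ct/(n_0\delta)$, which proves \eqref{eq:power}. The last assertion follows from \eqref{eq:block}. \qed

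\subsection{Proof of Theorem \ref{thm:kernel}}

\paragraph{Construction.} Put $h=\eps/2$ and $\sigma=\sigma(\eps)$. Starting with $G$, as long as the remaining graph has a set $S$ with $0<|S|<\sigma$ and $|\partial S|<h|S|$, remove $S\cup\partial S$. Call the final graph $H$. The removed boundaries contain at most $hM$ vertices. If $|H|\le hM$, deleting them and $H$ from $G$ would leave components smaller than $\sigma$, contrary to its definition. Thus $|H|>hM$.

Apply Lemma~\ref{lem:code} to $H$, and extend the words by zero outside $H$. This gives a code $D\subset\A^p$ with $\dim D\ge h^2p/2$. Let $P$ be uniform on $\A^p$, and let $Q_g$ be uniform on $(gD)^\perp$, where $g$ ranges over the group in Lemma~\ref{lem:hide}. By Lemma~\ref{lem:dep}, each $Q_g$ is $G$-dependent for a permuted labeling. Its support has $P$-measure $2^{-\dim D}$, so Lemma~\ref{lem:sep} gives the separation.

Put $\eta=e^{-\Lambda/6}$. By Lemma~\ref{lem:hide}, any function $\varphi$ of the $X$'s and at most eight of the $Y$'s satisfies
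\begin{equation}\label{eq:transfer}
|\bar\E\varphi-\E_{P,P}\varphi|\le\eta\|\varphi\|_\infty.
\end{equation}
Applying this to $k(X_1,Y_1)$ and $k(Y_1,Y_2)$ proves (i).

\paragraph{Part (ii).} Let $V_i=(X_i,Y_i)$ and define
\[
f(V_i,V_j)=k(X_i,Y_j)+k(X_j,Y_i)-k(X_i,X_j)-k(Y_i,Y_j),
\]
\[
S=\sum_{i\ne j}f(V_i,V_j),\qquad R^2=\sum_{i\ne j}f^2(V_i,V_j).
\]
Additive terms cancel in $f$ and in $\ce^k_{n,n}$, so both may be computed from $A$. Consequently $R\le2\|A\|$ and, with $B_{ij}=A_{i,n+j}$,
\begin{equation}\label{eq:pair}
n(n-1)\ce^k_{n,n}=S+2\Big(\sum_iB_{ii}-\frac1n\sum_{i,j}B_{ij}\Big).
\end{equation}
The function $f$ changes sign when the two entries of either argument are exchanged. Lemma~\ref{lem:self} and \eqref{eq:transfer} show that, for $\lambda\ge1$, we have $|S|\le66\lambda^2\|A\|$ outside an event of probability $54/\lambda+Cn^4\eta$.

By Cauchy--Schwarz, $|n^{-1}\sum_{i,j}B_{ij}|\le\|A\|$. Since the $Y$'s are exchangeable,
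\[
\bar\E\frac{(\sum_iB_{ii})^2}{\|A\|^2}\le\bar\E\frac{n\sum_iB_{ii}^2}{\|A\|^2}=\bar\E\frac{\sum_{i,j}B_{ij}^2}{\|A\|^2}\le1.
\]
So $|\sum_iB_{ii}|\le\lambda\|A\|$ with probability at least $1-\lambda^{-2}$. Finally, $n(n-1)\sqrt{c_{n,n}\cv}\ge\|A\|/\sqrt2$. Altogether,
\[
\bar\bp(|T^k|>100\lambda^2)\le55/\lambda+Cn^4\eta .
\]
As $n^4\eta\le e^{-\Lambda/10}$, this proves (ii).

\paragraph{Part (iii).} We use Theorem~1 of \citet{H84}: if a symmetric degenerate kernel $d$ of iid observations satisfies \eqref{eq:hall}, then $\sum_{i\ne j}d_{ij}/(2n^2\E d_{12}^2)^{1/2}$ is asymptotically standard normal. The four-cycle moment in \eqref{eq:hall} is the fourth power of the Schatten $4$-norm of the associated integral operator.

Replace $k$ by $d$, which leaves $T^k$ and $f$ unchanged, and normalize so that $\E d_{12}^2=1$. Note that $\eta\le n^{-16}$. Under $\nu=P\otimes P$, the kernel $f$ is degenerate, and its nonzero eigenvalues are $-2$ times those of $d$. Its second, fourth and four-cycle moments are therefore $4$, $o(n)$ and $o(1)$.

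Put $\tilde f=f\one\{|f|\le n\}$ and $\tilde d=d\one\{|d|\le n\}$. Under the null these differ from $f$ and $d$ by $o(1)$ in $L^2$. Also, $\tilde f$ remains $\nu$-degenerate because it is odd in each argument. By \eqref{eq:transfer}, the $\bar\bp$-probability that either truncation affects a pair of observations is at most $Cn^2(n^{-4}\E d_{12}^4+\eta)=o(1)$.

Given $g$, the $V_i$ are iid with law $\nu_g=P\otimes Q_g$. For a function $\varphi$ of four pairs, apply \eqref{eq:transfer} to the product of two copies of $\varphi-\nu^{\otimes4}\varphi$ on disjoint arguments. This gives
\[
\E_g\big(\nu_g^{\otimes4}\varphi-\nu^{\otimes4}\varphi\big)^2\le4\eta\|\varphi\|_\infty^2.
\]
Hence, in probability over $g$, the second, fourth and four-cycle moments of $\tilde f$ under $\nu_g$ are $4+o(1)$, $o(n)$ and $o(1)$. Taking $\varphi=\tilde f(v_1,v_2)\tilde f(v_1,v_3)$ also shows that $\int\tilde f(\cdot,v)\,d\nu_g(v)$ has $L^2(\nu_g)$ norm $O_P(n^{-3})$. The constant and linear Hoeffding components of $\sum_{i\ne j}\tilde f(V_i,V_j)$ are thus $o_P(1)$.

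Double centering under $\nu_g$ changes the second moment by $o_P(1)$ and multiplies the fourth moment by at most $4^4$. It does not increase the Schatten norm, since it compresses the operator. Hall's theorem, applied conditionally on $g$, gives $S/(\sqrt8\,n)\to\mathcal N(0,1)$ under $\bar\bp$.

Identity \eqref{eq:pair} also holds with $B_{ij}=d(X_i,Y_j)$. With $\tilde d$ in place of $d$, the term in parentheses has null mean zero and variance $O(n)$. Indeed, its second sum is an average of copies of the first, obtained by shifting the $Y$'s cyclically.

The estimator $\cv$ is a U-statistic of order four, whose kernel is a fixed quadratic form in the six kernel values. Under the null it is unbiased for the second moment of the double-centered kernel \citep{SR14,GS23}. Computed from $\tilde d$, it therefore has null mean $1+o(1)$ and variance at most $C\E d_{12}^4/n=o(1)$.

By \eqref{eq:transfer}, the second moments of the term in parentheses and of $\cv-1$ change by $O(n^4\eta)$ under $\bar\bp$. The former is thus $o_P(n)$, and $\cv\to1$ in probability. Since $n(n-1)\sqrt{c_{n,n}}\sim\sqrt8\,n$, the result follows. \qed

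\subsection{Proof of Theorem \ref{thm:all}}

Put $h=\eps/(4\ell)$ and $\sigma=\sigma(\eps)$. We use the standard recursive decomposition into expanders; compare \citet[Section 2]{B23}. Start with the single piece $G$. Whenever a piece $H$ with $|H|\ge\sigma$ contains a set $S$ with $0<|S|\le|H|/2$ and $|\partial S|<h|S|$, delete $\partial S$ and replace $H$ by $S$ and $H\setminus(S\cup\partial S)$. Charge $h$ to each vertex of $S$.

The piece containing a vertex at least halves whenever that vertex is charged. Each vertex is therefore charged at most $1+\log_2(M/\sigma)\le2\ell$ times, and at most $\eps M/2$ vertices are deleted. Let $H_1,H_2,\dots$ be the final pieces with at least $\sigma$ vertices. There are at most $p/L$ of them, and the minimality of $\sigma$ gives $\sum_j|H_j|>\eps M/2$.

Apply Lemma~\ref{lem:code} to each $H_j$ with threshold $\lfloor|H_j|/2\rfloor+1$. This gives codes $D_j$, over a common alphabet $\A$, of dimensions
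\[
\kappa_j\ge h\alpha|H_j|/2\ge hL/2.
\]
For each $j$, draw a list of $K_j=\lfloor2^{\kappa_j/2}\rfloor$ independent uniform cosets of $D_j^\perp$, and let $g$ denote all the lists. To sample from $Q_g$, independently for each $j$ choose a uniform position in the $j$th list and a uniform point of the coset in that position. Make all remaining coordinates independent and uniform. Let $P$ be uniform on $\A^p$.

By Lemma~\ref{lem:dep}, the law on $H_j$ is $H_j$-dependent. A product of such laws on disjoint induced subgraphs is $G$-dependent. The support of $Q_g$ has $P$-measure at most $\prod_jK_j2^{-\kappa_j}$. This is at most $1/2$, and also at most $2^{-h\eps p/8}\le2^{-h^2p/2}$. Lemma~\ref{lem:sep} gives the separation.

Now average over $g$ and condition on the list positions used by $Y_1,\dots,Y_m$. If no position is used twice, the chosen cosets are independent and uniform, so the sample has exactly the law $P^{\otimes m}$. The total variation distance between $\E_gQ_g^{\otimes m}$ and $P^{\otimes m}$ is therefore at most
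\[
\sum_j\binom m2K_j^{-1}\le m^2\sum_j2^{-\kappa_j/2}\le m^2\frac pL2^{-hL/4}.
\]
The $X$'s have the same law under both hypotheses and are independent of the $Y$'s. \qed

\subsection{Proof of Corollary \ref{cor:class}}

For sufficiency, apply Theorem~\ref{thm:upper} with $n=\lceil p\exp(C\eps^{-3}\Lambda)\rceil$ and $t=\sqrt p$. Both errors tend to zero, by \eqref{eq:power} and Proposition~\ref{prop:null}. If $L=O(1)$, then $\Lambda=O(\log p)$ for all three kernels. If $L=o(p)$, then $L\log(ep/L)=o(p)$.

Suppose next that $L(\eps)\to\infty$ along a subsequence, for some fixed $\eps$. Since $x\log(ep/x)$ increases on $(0,p]$, we have $\Lambda/\log p\to\infty$ in Theorem~\ref{thm:kernel}. Part (ii) of that theorem, with a large fixed $t$, rules out every kernel at polynomial sample sizes and the fixed separation $(\eps/2)^{C(\Delta)}$.

Finally, if $L(\eps)/p$ is bounded away from zero along a subsequence, then $\ell$ is bounded. The separation in Theorem~\ref{thm:all} is then bounded below, and its bound on the power tends to zero whenever $\log m=o(p)$. \qed

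\section{Lemmas Regarding the Upper Bound}

In this section the hypotheses of Theorem~\ref{thm:upper} are in force. Write $w$ for the transport distance with cost $|x-y|_1$, without normalization, and put
\[
\phi(\omega)=\int e^{i\langle\omega,x\rangle}\,d(P-Q)(x).
\]

\begin{lemma}\label{lem:local}
There is a set $B$ with $1\le|B|\le L$ and $w(P_B,Q_B)\ge\eps|B|/5$.
\end{lemma}

\begin{proof}
Take partitions that attain the block sizes of $P$ and of $Q$. Let $\Pi$ and $\Pi'$ replace a law by the product of its marginals over these two partitions, respectively. Restricting couplings to blocks and taking their product shows that
\[
w(\Pi\mu,\Pi\nu)\le\sum_Bw(\mu_B,\nu_B)\le w(\mu,\nu),
\]
and likewise for $\Pi'$. Also $\Pi\Pi'=\Pi'\Pi$, since both form the product over the common refinement. Apply the triangle inequality along
\[
P,\quad\Pi P,\quad\Pi Q,\quad\Pi\Pi'Q,\quad\Pi\Pi'P,\quad\Pi'P,\quad\Pi'Q,\quad Q.
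\]
The first, third, fifth and seventh steps each have $W$-length at most $\eps/10$. Hence
\[
\eps\le4\eps/10+W(\Pi P,\Pi Q)+2W(\Pi'P,\Pi'Q).
\]
One of the last two distances is at least $\eps/5$, and some block of the corresponding partition has the required property.
\end{proof}

\begin{lemma}\label{lem:freq}
With $J=C\eps^{-3}L\ge L$, there is $\omega$ supported on $B$ such that $|\omega|^2\le J$ and $|\phi(\omega)|\ge e^{-J}$.
\end{lemma}

\begin{proof}
Let $b=|B|$ and $\delta=\eps/20$. Convolve $P_B$ and $Q_B$ with $\mathcal N(0,\delta^2I_b)$, and let $f$ be the difference of the resulting densities. Each law moves by at most $\delta b$ in $w$. By Lemma~\ref{lem:local} and Kantorovich duality,
\[
\frac{\eps b}{10}\le\int|z|_1|f(z)|\,dz\le\sqrt b\int|z||f(z)|\,dz.
\]
Since $\int|z|^2|f|\le4b$, the region $|z|>80\sqrt b/\eps$ contributes at most $\eps\sqrt b/20$ to the last integral. The complementary ball has volume at most $(C/\eps)^b$. Therefore $\|f\|_\infty\ge(c\eps)^{b+2}$.

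Let $\zeta$ be standard Gaussian on the coordinates in $B$ and zero elsewhere. Fourier inversion gives $\|f\|_\infty\le(2\pi\delta^2)^{-b/2}\E|\phi(\zeta/\delta)|$, so $\E|\phi(\zeta/\delta)|\ge(c\eps)^{4b}$. We have $|\phi|\le2$ and $\bp(|\zeta|^2>u)\le2^{b/2}e^{-u/4}$. The event $|\zeta|^2>Cb\log(2/\eps)$ thus contributes at most half of this lower bound. Some $\omega=\zeta/\delta$ outside that event has both properties, because $\log(2/\eps)\le1/\eps$.
\end{proof}

\begin{lemma}\label{lem:circles}
For $0<s\le1/4$, we have $\mathcal G_s\ge\exp\{-C(J+sp)\log(1/s)\}$.
\end{lemma}

\begin{proof}
With $\omega$ as in Lemma~\ref{lem:freq}, define
\[
F(z)=\int\exp\big\{iz\langle\omega,x\rangle-(1-z)s|x|^2/2\big\}\,d(P-Q)(x),\qquad F^*(r)=\max_{|z|=r}|F(z)|.
\]
Assumption~\ref{as:tail} makes $F$ holomorphic on $|z|<3$. Since $F(1)=\phi(\omega)$, we have $F^*(1)\ge e^{-J}$.

For $|z|=e$, the integrand has modulus at most $\exp(4|\omega|^2+|x_B|^2/2+s|x|^2)$. Cauchy--Schwarz, Jensen's inequality and Assumption~\ref{as:tail} give
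\[
F^*(e)\le2\exp(4J+L/2+sp)\le\exp(6J+sp).
\]

For $|z|<1$, define the complex Gaussian function
\[
g_z(\xi)=\{2\pi s(1-z)\}^{-p/2}\exp\Big\{-\frac{\sum_j(\xi_j-z\omega_j)^2}{2s(1-z)}\Big\}.
\]
Then $F(z)=\int\phi\,g_z$ and $\mathcal G_s=\int|\phi|^2g_0$. Completing the square gives
\[
\int\frac{g_zg_{z'}}{g_0}=(1-zz')^{-p/2}\exp\Big\{\frac{|\omega|^2zz'(2-z-z')}{2s(1-zz')}\Big\}
\]
for real $z,z'\in(-1,1)$, and the identity extends to $|z|,|z'|<1$ by analyticity. Taking $z'=\bar z$ and $|z|=\sqrt s\le1/2$, we obtain from Cauchy--Schwarz
\[
F^*(\sqrt s)^2\le\mathcal G_s\exp(2J+sp).
\]
Hadamard's three circles theorem states that $\log F^*(r)$ is convex in $\log r$. With $\theta=1/\log(e/\sqrt s)$, it gives
\[
-J\le\theta\log F^*(\sqrt s)+(1-\theta)(6J+sp).
\]
Thus $\log F^*(\sqrt s)\ge-(7J+sp)\log(e/\sqrt s)$, and the claim follows.
\end{proof}

\section{Lemmas Regarding the Construction of Alternatives}

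Fix an integer $\Delta\ge1$ and $0<h\le1/2$. Put
\[
r=\lceil\log_2(4e^2/h^2)\rceil,\qquad r_1=2r\Delta+1,\qquad r_2=32r_1+4\Delta+4,\qquad q=2^{r_2}.
\]
Then $q\le h^{-C(\Delta)}$. The alphabet is $\A=\F^{r_2}$. When its letters serve as data, we identify them with $q$ equally spaced points from $-1$ to $1$. A \emph{code} is an $\F$-linear subspace. Dimensions and orthogonal complements are taken over $\F$, and $\chi_a(x)=(-1)^{a\cdot x}$. The \emph{vertex support} of a word is the set of vertices whose cells are not identically zero.

\begin{lemma}\label{lem:code}
Let $H$ have maximum degree at most $\Delta$, and suppose that $|\partial S|\ge h|S|$ whenever $|S|<\sigma$. For each $\alpha\ge1$, there is a code $D\subset(\A^\alpha)^H$ with $\dim D\ge h\alpha|H|/2$ and the following properties.
\begin{enumerate}[label=(\roman*)]
\item The restriction of a word of $D$ to a connected component of its vertex support, extended by zero, belongs to $D$.
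\item Each such component has at least $\sigma$ vertices.
\item In each cell the words of $D$ take at most $2^{r_1\alpha}$ values, and every nonzero value has more than $\alpha/2$ nonzero letters.
\end{enumerate}
\end{lemma}

\begin{proof}
We first construct a code $D_0\subset(\F^{r_1})^H$ of dimension at least $h|H|/2$ with properties (i) and (ii). Put $2r$ binary variables on each edge. Mark each vertex independently with probability $h$, and give each marked vertex one more variable. The symbol at $v$ lists the variables on its incident edges and its own variable, if any, padded with zeros. Impose $r\deg(v)$ independent uniformly random homogeneous linear equations on this symbol. The total number of equations equals the number of edge variables. The solution space therefore has dimension at least the number of marked vertices.

Every constraint on the symbols, including the agreement of the two copies of an edge variable, involves one vertex or two adjacent vertices. Any code defined by such homogeneous constraints has property (i).

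Call a nonzero solution \emph{bad} if its support is connected and has fewer than $\sigma$ vertices. Fix such a set $S$, with $e_1$ internal edges, $e_2\ge|\partial S|$ outgoing edges and $j$ marked vertices. At most $2^{2re_1+j}$ assignments have support exactly $S$. Each of them satisfies the random equations with probability $2^{-r(2e_1+e_2)}$. The expected number of bad solutions with support $S$ is thus at most $(1+h)^{|S|}2^{-r|\partial S|}$.

Put $u=h/2$. We have $(1+h)/(1-u)\le e^{2h}$, $e^22^{-r}\le u^2$ and $|\partial S|\ge\max(1,h|S|)$. Hence
\[
(1+h)^{|S|}2^{-r|\partial S|}\le(1-u)^{|S|}(e^22^{-r})^{|\partial S|}\le u\,(1-u)^{|S|}u^{|\partial S|}.
\]
We sum this by a device from percolation theory \citep{K82}. If vertices are deleted independently with probability $u$, then $(1-u)^{|S|}u^{|\partial S|}$ is the probability that $S$ is a component of what remains. These probabilities sum to at most $|H|$. The expected number of bad solutions is therefore at most $h|H|/2$.

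Choose an outcome in which the number of marked vertices exceeds the number of bad solutions by at least $h|H|/2$. For each bad solution, add an equation setting one of its nonzero bits to zero. The resulting code $D_0$ has the required dimension and retains (i). It has no bad solution, so (ii) follows from (i).

Finally, there is a linear map $\F^{r_1\alpha}\to\A^\alpha$ under which every nonzero vector has more than $\alpha/2$ nonzero letters. Indeed, for a uniformly random map the expected number of exceptions is less than $2^{r_1\alpha}2^\alpha q^{-\alpha/2}\le1$. Form $D$ by taking $\alpha$ arbitrary words of $D_0$ and applying this map to their $\alpha$ symbols at each vertex. Then $\dim D=\alpha\dim D_0$. The vertex support of the result is the union of the $\alpha$ supports, so (i)--(iii) hold.
\end{proof}

\begin{lemma}\label{lem:dep}
Suppose that $D$ has properties (i) and (ii) of Lemma~\ref{lem:code}. Then the uniform law on $D^\perp$ is $H$-dependent. If $\sigma>|H|/2$, so is every mixture of uniform laws on cosets of $D^\perp$.
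\end{lemma}

\begin{proof}
For each of these laws $\mu$, the Fourier coefficient $\hat\mu(a)=\int\chi_a\,d\mu$ vanishes when $a\notin D$. We must show that $\hat\mu(a+a')=\hat\mu(a)\hat\mu(a')$ whenever the vertex supports of $a$ and $a'$ are disjoint and have no edge between them.

If one of $a,a'$ is not in $D$, then $a+a'\notin D$ by (i), and both sides vanish. Suppose that both are in $D$. For the uniform law on $D^\perp$, both sides equal one. If $\sigma>|H|/2$, then (ii) forces one of the two words to be zero, and the identity is trivial.
\end{proof}

\begin{lemma}\label{lem:sep}
Let $P$ be uniform on $\A^p$. If $Q$ is supported on a subset of $\A^p$ of $P$-measure at most $\min(1/2,2^{-h^2p/2})$, then $W(P,Q)\ge h^{C(\Delta)}$.
\end{lemma}

\begin{proof}
Put $\theta=h^2/2$ and $\delta=\theta^2/(22q)$. Since $\log_2x\le2\sqrt x$, we have $\delta\log_2(2eq/\delta)\le\theta$. A Hamming ball of radius $\delta p$ has at most $(eq/\delta)^{\delta p}$ points. If $\delta p\ge1$, the $\delta p$-neighborhood of the support therefore has measure at most $2^{-\delta p}\le1/2$. If $\delta p<1$, the neighborhood is the support itself.

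In any coupling, the two vectors thus differ in more than $\delta p$ coordinates with probability at least $1/2$. Each difference costs at least $2/q$. Hence $W(P,Q)\ge\delta/q\ge h^{C(\Delta)}$.
\end{proof}

\begin{lemma}\label{lem:hide}
Let $D$ be as in Lemma~\ref{lem:code}, extended by zero to $\A^p$, and suppose that $16\le L=\alpha\sigma\le p$. Let $g$ be uniform in the group that permutes the $p$ coordinates and applies a separate element of $\mathrm{GL}(r_2,\F)$ to each. Let $P$ be uniform on $\A^p$ and $Q_g$ uniform on $(gD)^\perp$. Then $P$ and $Q_g$ agree on every set of at most $L/2$ coordinates, and
\[
\big\|\E_gQ_g^{\otimes8}-P^{\otimes8}\big\|_1\le e^{-\Lambda/6},\qquad\Lambda=L\log(ep/L).
\]
\end{lemma}

\begin{proof}
We have $dQ_g/dP=\sum_{a\in gD}\chi_a$. Every nonzero word has more than $L/2$ nonzero letters, which gives the first assertion.

Let the group act simultaneously on $8$-tuples of words. A tuple in an orbit $O$ belongs to $(gD)^8$ with probability $|O\cap D^8|/|O|$. By Parseval's identity,
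\[
\chi^2\big(\E_gQ_g^{\otimes8},P^{\otimes8}\big)=\sum_{O\ne\{0\}}\frac{|O\cap D^8|^2}{|O|}.
\]
The \emph{weight} of a tuple is the number of coordinates at which some member is nonzero. An orbit of weight $w$ has at least $\binom pw(q-1)^w$ elements. Let $a_w$ be the number of tuples of weight $w\ge1$ in $D^8$.

The union $S$ of the vertex supports of such a tuple satisfies $|S|<2w/\alpha$. Each component of $S$ has at least $\sigma$ vertices. Hence $w>L/2$, and $S$ has at most $2w/L\le w/8$ components. There are at most $(8ep/w)^{w/8}$ choices for a set of roots, one from each component. Given the roots, breadth-first search determines $S$ from at most $\Delta|S|\le2\Delta w$ binary answers. Given $S$, there are at most $2^{8r_1\alpha|S|}\le2^{16r_1w}$ tuples. Therefore
\[
a_w^2\le(8ep/w)^{w/4}\,2^{(32r_1+4\Delta)w}=(8ep/w)^{w/4}(q/16)^w.
\]
Using $\binom pw\ge(p/w)^w$ and $8^{1/4}eq/(16(q-1))\le1/2$, we obtain
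\[
\chi^2\le\sum_{L/2<w\le p}\frac{a_w^2}{\binom pw(q-1)^w}\le\sum_{L/2<w\le p}2^{-w}\Big(\frac w{ep}\Big)^{3w/4}\le e^{-3\Lambda/8}.
\]
The last step uses the monotonicity of $w\log(ep/w)$. The $L^1$ distance is at most $\sqrt{\chi^2}\le e^{-\Lambda/6}$.
\end{proof}

\section{A Lemma Regarding Studentization}

The following lemma is the reason that Theorem~\ref{thm:kernel}(ii) needs no moment condition. Its proof truncates rows and entries separately, an idea used for U-statistics by \citet{KN97}.

\begin{lemma}\label{lem:self}
Let $\nu$ be the uniform law on a finite set with an involution $v\mapsto\bar v$. Let $f$ be symmetric, with $f(\bar v,v')=-f(v,v')$. Suppose that any four or fewer of $V_1,\dots,V_n$ have a joint law within $L^1$ distance $\eta$ of the corresponding power of $\nu$. Put $S=\sum_{i\ne j}f(V_i,V_j)$ and $R^2=\sum_{i\ne j}f^2(V_i,V_j)$. Then, for $\lambda\ge1$,
\[
\bp(|S|>33\lambda^2R)\le54/\lambda+Cn^4\eta.
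\]
\end{lemma}

\begin{proof}
Assume first that the $V_i$ are iid with law $\nu$, and let $V,V'$ be independent with this law. Put $\tau_\beta(x)=\min(x^2/\beta^2,1)$ for $\beta>0$, and $\tau_0(x)=\one\{x\ne0\}$.

\emph{Choice of scale.} Define
\[
\rho(v)=(n-1)\E\tau_\beta(f(v,V)),\qquad u(v,v')=\frac{\tau_\beta(f(v,v'))}{\max\{1,\rho(v),\rho(v')\}},\qquad\Psi=n(n-1)\E u(V,V').
\]
The quantity $\Psi$ is continuous in $\beta\ge0$ and tends to zero as $\beta\to\infty$. Take $\beta=0$ if this gives $\Psi\le\lambda$. Otherwise take $\beta>0$ with $\Psi=\lambda$. Call $v$ \emph{heavy} if $\rho(v)>6\lambda$ and \emph{light} otherwise. Both sets are invariant under the involution.

We claim that $n\nu(\text{heavy})\le3\lambda$. If not, there is a value $\theta>6\lambda$ of $\rho$ with $n\nu(\rho\ge\theta)>3\lambda\ge n\nu(\rho>\theta)$. When $\rho(v)\ge\theta$, restricting to $\rho(V)\le\theta$ gives
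\[
(n-1)\E u(v,V)\ge\frac{\rho(v)-3\lambda}{\rho(v)}\ge\frac12.
\]
Then $\Psi>3\lambda/2$, a contradiction. By Chebyshev's inequality, at most $4\lambda$ observations are heavy, except with probability $3/\lambda$. On this event, Cauchy--Schwarz shows that pairs of heavy observations contribute at most $4\lambda R$ to $|S|$.

\emph{Pairs of light observations.} Let $\Sigma=\sum_{i\ne j}u(V_i,V_j)$. Since $u\le1$ and $(n-1)\E u(v,V)\le1$, its variance is at most $2\Psi+4\Psi\le6\lambda$. So $|\Sigma-\Psi|\le\lambda/2$, except with probability $24/\lambda$. On light pairs, $\tau_\beta(f)\le6\lambda u$. Hence at most $9\lambda^2$ ordered light pairs have $|f|>\beta$, and they contribute at most $3\lambda R$.

If $\beta=0$, the other light pairs contribute nothing. If $\beta>0$, their sum is degenerate, by oddness, and has second moment at most $12\lambda^2\beta^2$. Its modulus is at most $\lambda^{3/2}\beta$, except with probability $12/\lambda$. Since $R^2\ge\beta^2\Sigma\ge\beta^2\lambda/2$, this contribution is at most $\sqrt2\lambda R$.

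\emph{Mixed pairs.} For heavy $v$, put $f_v(v')=f(v,v')\one\{v'\text{ light}\}$. Take $\beta_v=0$ if $(n-1)\E\tau_0(f_v(V))\le\lambda^2$. Otherwise take $\beta_v>0$ with $(n-1)\E\tau_{\beta_v}(f_v(V))=\lambda^2$.

Given $V_i=v$, the sum $\sum_{j\ne i}\tau_{\beta_v}(f_v(V_j))$ has variance at most $\lambda^2$. It is within $\lambda^2/2$ of its mean, except with probability $4/\lambda^2$. The sum of those $f_v(V_j)$ with modulus at most $\beta_v$ is centered and has variance at most $\lambda^2\beta_v^2$. Its modulus is at most $\lambda^2\beta_v$, except with probability $1/\lambda^2$. On these two events, at most $3\lambda^2/2$ terms exceed $\beta_v$ in modulus, and $R^2\ge\beta_v^2\lambda^2/2$. Thus
\[
\Big|\sum_{j\ne i}f_v(V_j)\Big|\le\big(\sqrt{3/2}+\sqrt2\big)\lambda R\le3\lambda R.
\]
The probability that this fails for some heavy observation is at most $3\lambda\cdot5/\lambda^2$. Mixed pairs therefore contribute at most $2\cdot4\lambda\cdot3\lambda R$. Adding the contributions proves the lemma for $\eta=0$.

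\emph{Approximate independence.} Keep the scales and centering constants defined above, which depend only on $\nu$, $f$, $n$ and $\lambda$. Each failure event was bounded by the expected square of a centered sum divided by the square of a threshold. For mixed pairs, this quantity was multiplied by $\one\{V_i\text{ heavy}\}$ and summed over $i$. When expanded, these majorants contain $O(n^4)$ terms in total. Each term is bounded by an absolute constant and depends on at most four of the $V_i$. Their total expectation therefore changes by at most $Cn^4\eta$.
\end{proof}

\end{document}
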